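# Probability Maximization with Heavy-Tailed Random Linear Inequalities: Convexity for All Symmetric Convex Measures

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the probability f(x) that the random inequality |ξᵀx| ≤ 1 holds, where ξ is symmetric about the origin. The superlevel sets of f are known to be convex when the law of ξ is log-concave or, more generally, κ-concave with κ ≥ −1. We remove the restriction on κ: they are convex for every symmetric convex measure in the sense of Borell, including those with infinite mean. This is sharp: for even densities on ℝⁿ, n ≥ 2, γ-concavity suffices exactly when γ ≥ −1/n. Linear chance constraints with such coefficients are therefore convex at every level above 1/2. A second theorem allows an independent random right-hand side or, equivalently, a common random scaling of ξ. It requires κ ≥ −1 and a unimodality condition satisfied by lognormal, gamma, Weibull and Pareto laws. Finally, given a bounded-variance gradient oracle and a nondegeneracy assumption, projected stochastic approximation approaches the global maximum at the rate O(1/√M), although 1/f need not be convex.

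## I. INTRODUCTION

This paper asks for which distributions the problem

$$\max_{x\in X}\ f(x)\triangleq \mathrm{Prob}\{|\xi^Tx|\le 1\}\tag{1}$$

has a quasi-concave objective. Here X ⊂ ℝⁿ is closed and convex, and ξ has the same law as −ξ. The answer also decides whether linear chance constraints in ξ are convex, and whether value-at-risk is subadditive on its linear combinations. In convex geometry, this is the question of the existence of convex floating bodies [18].

Bardakci, Lagoa and Shanbhag [2] studied (1) with ξ uniform on a symmetric convex body. They minimized the convex function 1/f by stochastic approximation, and proposed more general distributions and probabilistic constraints as future directions.

*Convexity theory:* When uncertainty enters only additively, the natural hypothesis has long been known. If ξ has a convex measure in the sense of Borell [5], [6], then Prob{ξ ≤ Ax} is quasi-concave in x; see [20]. When ξ multiplies the decision, the theory has stopped short of this class.

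*Elliptical laws.* Convexity is classical for Gaussian and elliptical coefficients [13], [12]. Nonlinear constraints at high confidence levels are treated in [15].

*Log-concave and κ-concave laws.* Uniform laws on symmetric bodies were settled by Meyer and Reisner [17]. For symmetric log-concave laws, see [14] and [4]. The closest earlier result is due to Bobkov [4], who proved that 1/f is convex for symmetric κ-concave laws with κ ≥ −1. His proof extends theorems of Busemann [7] and Ball [1]. To our knowledge, it has remained open whether the superlevel sets are convex for κ < −1; see the survey [18].

*Heavy tails.* Value-at-risk is asymptotically subadditive for regularly varying risks with tail index above one [10]. For independent risks with infinite mean it can be superadditive at every level [8]. The threshold κ = −1 corresponds to tail index one, so one might expect it to be a real barrier.

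*Radial integrals.* Convexity of bodies defined by radial integrals with power weights is due to Ball [1] and Bobkov [4]. Langharst [16] extended it to exponents in (−1, 0). Berck [3] proved the related convexity of $L_p$-intersection bodies.

**Contributions.** Theorem 1 shows that κ = −1 is not a barrier. The function f is quasi-concave for every symmetric convex measure, and no weaker power-concavity assumption on the density suffices. Under symmetry, multiplicative uncertainty thus has the same threshold as additive uncertainty. The proof cannot use convexity of 1/f, which fails in this range. It instead compares the two boundary lines of a slab by a one-dimensional transport.

Theorem 2 treats a random right-hand side when κ ≥ −1. It rests on a version of the Ball–Bobkov theorem in which power weights are replaced by a wide class of unimodal weights. Proposition 2 gives a convergence rate for stochastic approximation in both settings, for a single inequality and under Assumption 1.

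**Organization of paper.** Section II collects definitions and quoted results. Section III contains the two convexity theorems. Section IV treats stochastic approximation, Section V gives examples, and Section VI concludes. The remaining proofs are in the Appendix.

## II. NOTATION AND PRELIMINARY RESULTS

### A. Notation and Basic Definitions

We write ‖·‖ for the Euclidean norm and $\Pi_X$ for the projection onto X. The relation u ≍ v means that u/v lies between two positive constants. A function is *quasi-concave* if its superlevel sets are convex. This property is preserved by pointwise limits.

**Definition 1 (Convex measures):** Let κ ∈ [−∞, 0]. A probability measure μ on ℝⁿ is κ-concave if

$$\mu((1-\lambda)A+\lambda B)\ge\big((1-\lambda)\mu(A)^\kappa+\lambda\mu(B)^\kappa\big)^{1/\kappa}$$

for all compact A, B and all λ ∈ (0,1). The right side is the geometric mean when κ = 0 and the minimum when κ = −∞. These two cases define *log-concave* and *convex* measures. The class grows as κ decreases.

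**Definition 2 (Power-concave densities):** For γ < 0, a density ρ is γ-concave if $\rho^\gamma$ is convex, with value +∞ where ρ = 0.

**Definition 3 (Quantile functional):** For p ∈ (0,1), let

$$Q_p(x)\triangleq\inf\{b>0:\ \mathrm{Prob}\{|\xi^Tx|\le b\}\ge p\}.$$

This is the Minkowski functional of the symmetric set {f ≥ p}. It is a seminorm whenever that set is convex.

### B. Preliminary Results

**Lemma 1:** Linear images of κ-concave measures are κ-concave. A probability measure whose support has an affine hull of dimension d ≥ 1 is convex if and only if it has a (−1/d)-concave density on that hull. It is (−1)-concave if and only if it has a (−1/(d+1))-concave density there.

*Proof:* See [5], [6]. ∎

Suppose ξ has a symmetric convex measure. By Lemma 1, ξᵀx is either zero or has an even density that is nonincreasing on (0,∞). Hence f > 0 and

$$f(zx)\ge f(x)/z\qquad\text{for all } z\ge1.\tag{2}$$

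**Lemma 2:** If ξ has a density and its law is symmetric and (−1)-concave, then 1/f is convex.

*Proof:* See Lemma 6.2 in [4]. ∎

**Lemma 3:** Let Φ be C² on an interval. If Φ″ < 0 wherever Φ′ = 0, then Φ is quasi-concave.

*Proof:* Otherwise Φ attains its minimum over some compact subinterval at an interior point. There Φ′ = 0 and Φ″ ≥ 0. ∎

## III. PROBLEM STATEMENT

**Problem 1:** Solve (1) when the law of ξ is a symmetric convex measure.

**Theorem 1:**

(i) If the law of ξ is a symmetric convex measure, then f is quasi-concave on ℝⁿ. Thus $Q_p$ is a seminorm for every p ∈ (0,1). In particular, this holds for every even (−1/n)-concave probability density.

(ii) For every n ≥ 2 and γ < −1/n, there is an even γ-concave probability density on ℝⁿ for which {f ≥ p} is nonconvex for every p ∈ (0,1).

**Corollary 1:** Under the assumption of Theorem 1(i), let $\bar\xi\in\mathbb R^n$ and p ∈ (1/2,1). Then

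$$\{(x,a):\ \mathrm{Prob}\{(\bar\xi+\xi)^Tx\le a\}\ge p\}=\{(x,a):\ \bar\xi^Tx+Q_{2p-1}(x)\le a\},$$

and this set is a convex cone.

*Proof:* The variable ξᵀx is either zero or symmetric and atomless. In both cases its p-quantile is $Q_{2p-1}(x)$. ∎

**Remark 1:** Lemma 2 does not extend to Problem 1. Take n = 1 and $\mathrm{Prob}\{|\xi|>r\}=(1+r)^{-\nu}$ with 0 < ν < 1. This symmetric law is convex, but $1/f(x)=1+|x|^\nu+o(|x|^\nu)$ near zero.

### A. Proof of Theorem 1

The main step is a planar inequality that uses no symmetry. Matching weighted masses along two lines is in the spirit of [7], [1], [17]. Combining a tangent-plane bound with integration by parts is a standard device in mass transport [9].

**Lemma 4:** Let φ(t,s) be smooth and strictly convex on ℝ². Suppose φ(y) ≍ 1 + ‖y‖² and ‖∇φ(y)‖ ≤ C(1 + ‖y‖). Define

$$\Phi(\varepsilon)\triangleq\int_0^\infty\int_{-1-\varepsilon s}^{1-\varepsilon s}\varphi(t,s)^{-2}\,dt\,ds .$$

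Then Φ is C², and Φ′(0) = 0 implies Φ″(0) < 0.

*Proof:* Put a(s) = φ(1,s) and b(s) = φ(−1,s). All integrals below are over (0,∞). The growth assumptions allow two differentiations under the integral, which give

$$\Phi'(0)=\int s\,b^{-2}ds-\int s\,a^{-2}ds,\qquad \Phi''(0)=-2(I_++I_-),$$

where

$$I_+=\int s^2\,\partial_t\varphi(1,s)\,a^{-3}ds,\qquad I_-=-\int s^2\,\partial_t\varphi(-1,s)\,b^{-3}ds.$$

Since Φ′(0) = 0, the equation

$$\int_0^{T(s)}r\,b(r)^{-2}dr=\int_0^s r\,a(r)^{-2}dr$$

defines an increasing C¹ bijection T of (0,∞). Both integrands are ≍ $r(1+r^2)^{-2}$. Comparing the masses near zero and near infinity gives T(s) ≍ s.

Set τ = T(s)/s. Differentiating the defining equation gives

$$b(T(s))/a(s)=\sqrt{\tau T'},\tag{3}$$

so T′ is bounded.

By strict convexity, φ(−1,T(s)) lies strictly above the tangent plane of φ at (1,s). That is,

$$2\,\partial_t\varphi(1,s)>a(s)-b(T(s))+a'(s)\,(T(s)-s).$$

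Multiply by $s^2a^{-3}$ and integrate. In the last term, write $a'a^{-3}=-\tfrac12(a^{-2})'$ and integrate by parts. The boundary term $s^2(T-s)a^{-2}$ vanishes at both ends, and $(s^2(T-s))'=s^2(2\tau+T'-3)$. Using (3), we obtain

$$\begin{aligned}2I_+&>\int s^2a^{-2}\Big[1-\sqrt{\tau T'}+\tfrac12(2\tau+T'-3)\Big]ds\\&=\tfrac12\int s^2a^{-2}\Big[\big(\sqrt{T'}-\sqrt\tau\big)^2+\tau-1\Big]ds.\end{aligned}$$

Let $J_a=\int s^2a^{-2}ds$ and $J_b=\int s^2b^{-2}ds$. The substitution r = T(s) gives

$$\int s^2a^{-2}\tau\,ds=\int T(s)\,s\,a(s)^{-2}ds=\int r^2b(r)^{-2}dr=J_b.$$

Discarding the square yields $4I_+>J_b-J_a$. The same argument applied to φ(−t,s) yields $4I_->J_a-J_b$. Adding the two inequalities shows that $I_++I_->0$. ∎

*Proof of Theorem 1(i):* To test quasi-concavity on a segment [x,x′], it suffices to consider the vector (ξᵀx, ξᵀx′). Its law is symmetric and convex, so we may assume n = 2.

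If the law is supported on a line, f is a nonincreasing function of the absolute value of a linear form, and the claim holds. Otherwise Lemma 1 gives a density $\varphi^{-2}$, with φ: ℝ² → [0,∞] even, convex and lower semicontinuous. We have φ ≥ φ(0) > 0. Indeed, φ(0) = 0 would give φ(y) ≤ C‖y‖ near zero, contradicting integrability.

We next regularize φ. For η > 0 and an integer j ≥ 1, let $\psi_j$ be the convolution of

$$y\mapsto\inf_w\{\varphi(w)+j\|y-w\|\}$$

with an even smooth probability density supported in the ball of radius $j^{-2}$. Then $\psi_j$ is smooth, even, convex and Lipschitz. Also $\psi_j\ge\varphi(0)$, and $\psi_j\to\varphi$ pointwise.

Let j → ∞ and then η ↓ 0. By dominated and monotone convergence, respectively, $(\psi_j+\eta\|y\|^2)^{-2}$ tends to $\varphi^{-2}$ in L¹. After normalization, the associated functions f converge pointwise. We may therefore assume that φ is even and satisfies the hypotheses of Lemma 4.

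On a line through the origin, f is quasi-concave because f(zx) is nonincreasing in |z|. Any other line has the form x + εv, with x and v linearly independent, and any of its points may serve as x.

Use the coordinates t = yᵀx and s = yᵀv. This linear change preserves the hypotheses on φ. By evenness, f(x + εv) = 2Φ(ε), with Φ as in Lemma 4. Thus every critical point of f along the line has a negative second derivative. Lemma 3 completes the proof. ∎

*Proof of Theorem 1(ii):* Choose β ∈ (n−1, n) with −1/β ≥ γ, and let

$$\rho(y)\propto\Big(1+\sum_{i\ne2}|y_i|\Big)^{-\beta}\mathbf 1\{|y_2|\le1\}.$$

This function is integrable, even and (−1/β)-concave, hence γ-concave. The variable ξ₂ is uniform on [−1,1] and independent of ξ₁. Moreover $\mathrm{Prob}\{|\xi_1|>r\}=(1+r)^{-\nu}$, where ν = β − n + 1 ∈ (0,1).

Let 0 < b ≤ 1 and ε > 0. Given ξ₁, the event {|εξ₁ + ξ₂| ≤ b} has probability at most b. It is impossible if |εξ₁| > 2. Hence its unconditional probability is at most $b\,(1-(1+2/\varepsilon)^{-\nu})$.

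For fixed p ∈ (0,1) and small ε, it follows that

$$Q_p(\varepsilon e_1+e_2)\ge p+c\,\varepsilon^\nu$$

with c > 0. On the other hand, $Q_p(\varepsilon e_1)+Q_p(e_2)=p+O(\varepsilon)$. Since ν < 1, $Q_p$ is not subadditive, so {f ≥ p} is not convex. ∎

### B. Random right-hand sides and random scalings

**Problem 2:** Let $\xi^1,\dots,\xi^k$ be independent copies of ξ. Let ζ > 0 be independent of them, with density g. Solve

$$\max_{x\in X}\ F(x)\triangleq\mathrm{Prob}\{|(\xi^i)^Tx|\le\zeta,\ i=1,\dots,k\}.$$

Equivalently, the right-hand side is one and all coefficients are multiplied by the common factor 1/ζ. The function F is a mixture of quasi-concave functions, and such mixtures need not be quasi-concave (Example 3).

**Theorem 2:** Suppose ξ has a density and its law is symmetric and (−1)-concave. Suppose $b\mapsto b^\theta g(b)$ is quasi-concave on (0,∞) for every θ ∈ [0, k+1]. Then F is quasi-concave.

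The condition on g holds for every k if log ζ has a log-concave density. This includes all lognormal, gamma, Weibull, Pareto and log-logistic laws, as well as the laws of their reciprocals.

Theorem 2 follows from the next result. For power weights m, statements of this type are those of [1], [3], [4], [16].

**Proposition 1:** Let h: ℝⁿ → [1,∞) be even and convex, with h(zx)/z nonincreasing in z > 0 for every x. Let β > 0. Let m ≥ 0 be integrable on (0,∞), with $z^\theta m(z)$ quasi-concave for every θ ∈ [1−β, 2]. Then

$$x\mapsto\int_0^\infty h(zx)^{-\beta}m(z)\,dz$$

is quasi-concave.

*Proof:* See Appendix. ∎

*Proof of Theorem 2:* Lemma 2 and (2) show that h = 1/f satisfies the hypotheses of Proposition 1. Let $m(z)=z^{-2}g(1/z)$, the density of 1/ζ. Then $F(x)=\int h(zx)^{-k}m(z)\,dz$. With b = 1/z we have $z^\theta m(z)=b^{2-\theta}g(b)$. Apply Proposition 1 with β = k. ∎

**Remark 2:** The condition on g is sufficient, but it is not necessary for log-concave ξ. If k = 1 and the survival function of ζ is log-concave, the Busemann–Ball theorem in dimension n+1 already gives quasi-concavity. That argument does not cover lognormal or Pareto laws, or gamma and Weibull laws with shape below one.

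## IV. STOCHASTIC APPROXIMATION SCHEME

Let P denote either f in Theorem 1(i), with ξ having a density, or F in Theorem 2 with k = 1. Let x* maximize P over X.

**Assumption 1:**

(i) X is compact and convex, has diameter R > 0, and does not contain 0.

(ii) P is C¹ away from the origin, and −xᵀ∇P(x) ≥ δ > 0 on X.

(iii) For x ∈ X, an oracle returns G(x), using fresh randomness, with E[G(x)] = ∇P(x) and E‖G(x)‖² ≤ σ².

Given x₁ ∈ X and a budget M, consider

$$x_{j+1}:=\Pi_X\Big(x_j+\frac{R}{\sigma\sqrt M}\,G(x_j)\Big).\tag{SA}$$

**Proposition 2:** Suppose Assumption 1 holds. Let J be uniform on {1,…,M} and independent of the iterates. Then

$$\mathbb E\Big[1-\frac{P(x_J)}{P(x^*)}\Big]\le\frac{R\sigma}{\delta\sqrt M}.$$

*Proof:* See Appendix. ∎

A bounded oracle can exist even when ξ has no mean. The following formula is a volume representation of the gradient, of the kind studied in [21].

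**Lemma 5:** Let ξ have density proportional to $\varphi^{-\beta}$ with β > n. Suppose φ is positive, even, convex and L-Lipschitz, and φ(y) ≥ c‖y‖ with c > 0. Then f is C¹ away from the origin, and

$$G(x)=\frac{\mathbf 1\{|\xi^Tx|\le1\}}{\|x\|^2}\Big(\beta\,\frac{\nabla\varphi(\xi)^Tx}{\varphi(\xi)}\,\xi-x\Big)$$

satisfies E[G(x)] = ∇f(x) and ‖G(x)‖ ≤ (1 + βL/c)/‖x‖.

*Proof:* See Appendix. ∎

In this setting −xᵀ∇f(x) is twice the density of ξᵀx at 1. It is positive and continuous in x, so parts (ii) and (iii) of Assumption 1 hold on every set X satisfying part (i).

## V. EXAMPLES

The following examples are analytical.

**Example 1 (Infinite mean):** Let K and K′ be symmetric convex bodies, with Minkowski functionals $\|\cdot\|_K$ and $\|\cdot\|_{K'}$. For 0 < ν < 1, take

$$\rho(y)\propto\max\{1+\|y\|_K,\ \|y\|_{K'}\}^{-(n+\nu)}.$$

Every nonzero linear form in ξ has E|ξᵀx| = ∞. The law is not (−1)-concave, since $\rho^{-1/(n+1)}$ is unbounded but grows sublinearly. Nevertheless, Theorem 1, Corollary 1 and Lemma 5 all apply.

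**Example 2 (Random volatility):** Let ξ = SU, where U is uniform on a symmetric convex body, as in [2], and S is an independent lognormal variable. Theorem 2 with ζ = 1/S shows that f is quasi-concave. The proof of Corollary 1 then gives convex chance constraints at every level above 1/2.

**Example 3 (An arbitrary right-hand side is not allowed):** We construct an even log-concave law in the plane and a two-point ζ for which F, with k = 1, is not quasi-concave.

Choose a smooth odd function u with u > 0 on [1/2,1] and $\int_{-1}^1s\,u(s)e^{-s^2}ds=0$. On the parallelogram {|s| ≤ 1, |t+s| ≤ 2}, let $\rho\propto e^{-V}$, where

$$V(t,s)=s^2+\eta\,t\,u(s)+C\eta^2t^2,\qquad C=\max_{[-1,1]}u'^2.$$

For small η > 0, V is even and convex there. Put ℓ = s + t/5, and define

$$q(t)=\int\ell\,\rho(t,s)\,ds,\qquad N(t)=\int\ell^2\rho(t,s)\,ds.$$

Let b₁ = 1/2 and b₂ = 5/2. The corresponding sections are [−1,1] and [−1,−1/2], and q(b₁) > 0 > q(b₂) for small η. Let ζ equal $b_j$ with probability $w_j$, chosen so that $\sum_jw_jq(b_j)=0$. Both weights have positive limits as η → 0.

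The function Φ(ε) = Prob{|t + εℓ| ≤ ζ} is the restriction of F to a line. It satisfies

$$\Phi'(0)=-2\sum_jw_jq(b_j)=0,\qquad \Phi''(0)=2\sum_jw_jN'(b_j).$$

Since ℓ vanishes at the moving endpoint of the section at b₂,

$$N'(b_j)=\tfrac25\,q(b_j)-\int\ell^2\,\partial_tV\,\rho(b_j,s)\,ds.$$

The first terms cancel in the weighted sum. Up to a positive normalizing factor, the last integral equals $\eta\int\ell^2u\,e^{-s^2}ds+O(\eta^2)$.

The coefficient of η is zero at b₁, by oddness and the choice of u. It is negative at b₂, because u < 0 on that section. Thus Φ″(0) > 0 for small η, and F has a strict local minimum along a line.

## VI. CONCLUSION

For symmetric coefficients, quasi-concavity of (1) holds throughout Borell's class of convex measures, and it fails in every larger class of power-concave densities. For (−1)-concave laws, it also survives a wide class of random scalings. We have not determined whether Theorem 2 extends to κ < −1, nor have we characterized all admissible laws of ζ.

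## APPENDIX

Proposition 1 rests on a weighted Poincaré inequality, which we prove by Schur's test.

**Lemma 6:** Let I = [z₀,z₁] ⊂ (0,∞), and let β and m be as in Proposition 1. Let H ∈ C²(I) satisfy H > 0, H″ > 0 and 0 ≤ zH′ ≤ H. Put

$$\pi=z\,m\,H^{-\beta-1},\qquad w=z/H.$$

If A ∈ C¹(I) and $\int_IA\pi=0$, then

$$(\beta+1)\int_IwA^2\pi\,dz\le\int_Iz\,\frac{A'^2}{H''}\,\pi\,dz.\tag{4}$$

*Proof:* We may scale m so that π is a probability density on I. The function w is positive and nondecreasing. Let

$$p_a=\int_{z_0}^a\pi,\qquad e_a(z)=\mathbf 1\{z>a\}-(1-p_a).$$

Since A has mean zero, $A(z)=\int_Ie_a(z)A'(a)\,da$. Therefore

$$\int wA^2\pi=\iint K(a,b)A'(a)A'(b)\,da\,db,\qquad K(a,b)\triangleq\int w\,e_ae_b\,\pi .$$

The symmetric kernel K is nonnegative. To see this, let a ≤ b. The product $e_ae_b$ is nonnegative on z ≤ a. It equals $-p_a(1-p_b)$ on (a,b], and $p_ap_b$ on z > b. Monotonicity of w gives

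$$K(a,b)\ge w(b)\,p_a(1-p_b)\,[\,p_b-(p_b-p_a)\,]\ge0.$$

Next use

$$2A'(a)A'(b)\le A'(a)^2\frac{H''(b)}{H''(a)}+A'(b)^2\frac{H''(a)}{H''(b)}.$$

It follows that (4) holds provided that, for every a,

$$(\beta+1)\int_IK(a,b)H''(b)\,db\le a\,\pi(a).\tag{5}$$

Let $c=\int H'\pi\ge0$ and $\lambda=\int wH'\pi\in[0,1]$. We have $\int_Ie_b(z)H''(b)\,db=H'(z)-c$. Also $\int we_a\pi\ge0$, because w and $e_a$ are nondecreasing and $e_a$ has mean zero. Hence

$$\int_IK(a,b)H''(b)\,db=\int we_a(H'-c)\pi\le\int e_awH'\pi=\int_a^{z_1}(wH'-\lambda)\pi.$$

Now choose

$$\theta=2-(\beta+1)\lambda\in[1-\beta,2],\qquad W=z^{2-\theta}H^{-\beta-1},\qquad\omega=z^\theta m.$$

Then Wω = zπ and W′ω = (β+1)(λ − wH′)π. In particular $\int_IW'\omega=0$. The left side of (5) is thus at most

$$-\int_a^{z_1}W'\omega=\int_{z_0}^aW'\omega.\tag{6}$$

Since ω is quasi-concave, it is either nonincreasing on [a,z₁] or nondecreasing on [z₀,a]. In the first case use the left integral in (6), and in the second case use the right one.

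Write ω as the integral of the indicators of its superlevel sets. In either case (6) takes the form

$$\int_0^{\omega(a)}\big(W(a)-W(z_r)\big)\,dr,$$

where $z_r\in I$ is the other endpoint of the superlevel interval at height r. Since W > 0, this is at most W(a)ω(a) = aπ(a). This proves (5). ∎

*Proof (Proposition 1):* Denote the integral by F. Truncating m to an interval preserves the hypotheses. By monotone convergence, we may therefore assume that m is supported in a compact interval I ⊂ (0,∞) and has positive mass.

Fix a segment on which quasi-concavity is to be tested. The relevant arguments zx lie in the interior of a ball B of radius r centered at the origin. Let L be a Lipschitz constant of h on the ball of radius r+1.

For 0 < η < 1, let $h_\eta$ be an even mollification of h at radius η, and put

$$\tilde h(y)=h_\eta(y)+\eta\,(\|y\|^2+L+r^2).$$

The hypothesis on h gives h(y) ≥ yᵀ∇h(y) almost everywhere. Thus $h_\eta-y^T\nabla h_\eta\ge-L\eta$ on B, and so $\tilde h\ge y^T\nabla\tilde h$ on B.

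The function $\tilde h$ is smooth and even, has a positive definite Hessian, and tends uniformly to h on B as η → 0. We may replace h by $\tilde h$.

Fix x on the segment and a direction v ≠ 0. Set H(z) = h(zx) and A(z) = ∇h(zx)ᵀv. With π and w as in Lemma 6,

$$\partial_vF=-\beta\int A\pi,\qquad \partial_v^2F=\beta\int\Big[(\beta+1)wA^2-z\,v^T\nabla^2h(zx)v\Big]\pi.$$

Suppose $\partial_vF=0$. If x = 0, then A = 0 and $\partial_v^2F<0$.

If x ≠ 0, then H′ > 0 on I, so v cannot be parallel to x. The strict Cauchy–Schwarz inequality for the Hessian gives $v^T\nabla^2h(zx)v>A'^2/H''$. Lemma 6 then gives $\partial_v^2F<0$. Lemma 3 completes the proof. ∎

*Proof (Proposition 2):* Let x ∈ X. The function t ↦ P(tx*) is continuous and decreases to zero, so P(tx*) = P(x) for some t ≥ 1.

Inequality (2) also holds for P, by averaging over ζ. It gives 1/t ≤ P(x)/P(x*). Quasi-concavity gives ∇P(x)ᵀ(tx* − x) ≥ 0. Therefore

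$$\nabla P(x)^T(x^*-x)\ge\Big(1-\frac1t\Big)\big(-x^T\nabla P(x)\big)\ge\delta\Big(1-\frac{P(x)}{P(x^*)}\Big).\tag{7}$$

The rest is the standard argument of [19], applied to an inequality of the type used in [11]. With η = R/(σ√M), nonexpansiveness of the projection yields

$$\mathbb E\|x_{j+1}-x^*\|^2\le\mathbb E\|x_j-x^*\|^2-2\eta\,\mathbb E\big[\nabla P(x_j)^T(x^*-x_j)\big]+\eta^2\sigma^2.$$

Sum over j = 1,…,M, apply (7), and divide by 2ηδM. ∎

*Proof (Lemma 5):* Let ρ be the density of ξ, and put $B_\varepsilon=I+\varepsilon\,xv^T/\|x\|^2$. Since $(B_\varepsilon\xi)^Tx=\xi^T(x+\varepsilon v)$,

$$f(x+\varepsilon v)=\int_{|y^Tx|\le1}\rho(B_\varepsilon^{-1}y)\,\det B_\varepsilon^{-1}\,dy$$

for small ε. Almost everywhere ∇ρ = −βρ∇φ/φ, and $\|y\|\,\|\nabla\rho(y)\|\le C(1+\|y\|)^{-\beta}$ is integrable.

Differentiation at ε = 0 gives $\partial_vf(x)=v^T\mathbb E[G(x)]$. The bound on G follows from ‖∇φ‖ ≤ L and φ(y) ≥ c‖y‖. Dominated convergence shows that E[G(x)] is continuous in x, so f is C¹ away from the origin. ∎

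## REFERENCES

[1] K. Ball. Logarithmically concave functions and sections of convex sets in ℝⁿ. *Studia Math.*, 88:69–84, 1988.

[2] I. E. Bardakci, C. Lagoa, and U. V. Shanbhag. Probability maximization with random linear inequalities: Alternative formulations and stochastic approximation schemes. arXiv:1802.09682, 2018.

[3] G. Berck. Convexity of $L_p$-intersection bodies. *Adv. Math.*, 222:920–936, 2009.

[4] S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 147:303–332, 2010.

[5] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[6] C. Borell. Convex set functions in d-space. *Period. Math. Hungar.*, 6:111–136, 1975.

[7] H. Busemann. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Natl. Acad. Sci. USA*, 35:27–31, 1949.

[8] Y. Chen, L. Lin, and R. Wang. Universal Value-at-Risk superadditivity. arXiv:2606.22884, 2026.

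[9] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 161:257–269, 2002.

[10] J. Daníelsson, B. N. Jorgensen, G. Samorodnitsky, M. Sarma, and C. G. de Vries. Fat tails, VaR and subadditivity. *J. Econometrics*, 172:283–291, 2013.

[11] M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res.*, 19, 2018.

[12] R. Henrion. Structural properties of linear probabilistic constraints. *Optimization*, 56:425–440, 2007.

[13] S. Kataoka. A stochastic programming model. *Econometrica*, 31:181–196, 1963.

[14] C. M. Lagoa, X. Li, and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, 15:938–951, 2005.

[15] Y. Laguel, W. van Ackooij, J. Malick, and G. Ramalho. On the convexity of level-sets of probability functions. arXiv:2102.04052, 2021.

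[16] D. Langharst. Convexity of radial mean bodies via an extension of Ball's bodies. arXiv:2603.14134, 2026.

[17] M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, 37:327–337, 1991.

[18] S. Nagy, C. Schütt, and E. M. Werner. Halfspace depth and floating body. *Stat. Surv.*, 13:52–118, 2019.

[19] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19:1574–1609, 2009.

[20] A. Prékopa. *Stochastic Programming*. Kluwer, 1995.

[21] S. Uryasev. Derivatives of probability functions and some applications. *Ann. Oper. Res.*, 56:287–311, 1995.
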